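# Generalized Peaceman–Rachford splitting with fluctuating parameters: the sharp order $\sqrt{\log k/k}$ for residual convergence in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun and Liu proved the global convergence of a generalized Peaceman–Rachford splitting method (GPRSM) with constant parameters. On general convex problems, the usual condition for varying the parameters of such methods is bounded variation. We consider finite-dimensional problems having a KKT point, and parameters that tend to an admissible limit, the proximal matrices having fixed kernels. We show that the parameters may deviate from a sequence of bounded variation by $c\sqrt{\log k/k}$, in an arbitrary pattern, if $c>0$ is small. The KKT residual and the objective error still decay polynomially, and the iterates converge if the KKT point is unique. For deviations $o(\sqrt{\log k/k})$, the iterates also converge whenever the problem is semialgebraic. The order is sharp: for large $c$, the classical alternating direction method of multipliers can diverge on a fixed problem with a unique KKT point.

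**Keywords** Peaceman–Rachford splitting method · Convex programming · Variable penalty · Global convergence

**Mathematics subject classification** 90C25 · 90C30

## 1 Introduction

We study the separable convex program
$$\min\{\theta_1(x_1)+\theta_2(x_2)\mid A_1x_1+A_2x_2=b,\ x_1\in\mathcal X_1,\ x_2\in\mathcal X_2\},\tag{1}$$
where $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, $\mathcal X_i$ is nonempty, closed and convex, $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$.

Standard solvers for (1) include the alternating direction method of multipliers (ADMM) [1], the generalized ADMM [2,3] and the strictly contractive Peaceman–Rachford method [4]. Sun and Liu [5] combined the last two into the GPRSM. With parameters depending on $k$, it reads
$$\begin{cases}
x_1^{k+1}=\operatorname{argmin}_{x_1\in\mathcal X_1}\{\theta_1(x_1)-\langle\lambda^k,A_1x_1\rangle+\frac{\beta_k}2\|A_1x_1+A_2x_2^k-b\|^2+\frac12\|x_1-x_1^k\|^2_{G_{1,k}}\},\\
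v^k=A_1x_1^{k+1}+A_2x_2^k-b,\qquad\lambda^{k+\frac12}=\lambda^k-r_k\beta_kv^k,\\
x_2^{k+1}=\operatorname{argmin}_{x_2\in\mathcal X_2}\{\theta_2(x_2)-\langle\lambda^{k+\frac12},A_2x_2\rangle+\frac{\beta_k}2\|\alpha_kv^k+A_2(x_2-x_2^k)\|^2+\frac12\|x_2-x_2^k\|^2_{G_{2,k}}\},\\
\lambda^{k+1}=\lambda^{k+\frac12}-\beta_k[\alpha_kv^k+A_2(x_2^{k+1}-x_2^k)].
\end{cases}\tag{2}$$
Theorem 3.2 of [5] gives convergence for constant parameters with $\alpha\in(0,2)$ and $r\in(0,2-\alpha)$. It requires $A_1,A_2$ to have full column rank and one of $G_1,G_2\succeq0$ to be positive definite, and its proof uses a KKT point. Later work gave complexity bounds [6] and, for the generalized ADMM, indefinite proximal terms [7].

In practice the parameters are tuned during the run. He, Yang and Wang [8] allowed penalties with summable relative changes. Variable metrics have been treated under summability or monotonicity conditions [9–11]. Lorenz and Tran-Dinh [12] proved convergence of Douglas–Rachford splitting for step sizes of bounded variation, and the recent frameworks [13,14] also impose summability on the changes. Zaupa and Johansson [15] avoid this, but for a class of strongly convex quadratic programs with sufficiently infrequent updates. A related line concerns relative errors in the proximal point algorithm, where Han and He [16] weakened Rockafellar's summability condition [17] to square summability.

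In finite dimensions we go beyond both summability and square summability. Suppose that Assumption 2.1 below holds and that the parameters deviate from a sequence of bounded variation by at most $\sqrt{\kappa\log k/k}$.

1. For small $\kappa>0$, the KKT residual and the objective error are $O(k^{-1/2+C\kappa})$. The iterates converge if the KKT point is unique, or if the problem is semialgebraic and $\kappa$ can be taken arbitrarily small (Theorem 3.2). The case $\kappa=0$ contains the theorem of [5].
2. For large $\kappa$, the iterates and the objective values can tend to infinity although the KKT point is unique (Theorem 4.1).
3. For convergence of the iterates in item 1, some condition such as uniqueness or semialgebraicity is needed (Proposition 4.2).

For example, an adaptive rule may eventually choose any $\beta_k$ within $(\log k)^{1/4}/\sqrt k$ of a fixed $\beta>0$. Unlike some of the cited works, we do not treat Hilbert spaces, indefinite proximal terms, or proximal matrices that lose rank in the limit.

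The main idea is that, between iterations $K$ and $K^{1+a}$, a slowly growing trajectory sees the KKT operator essentially as one skew-symmetric matrix. This matrix has finitely many frequencies, and each can be excited only for a limited time.

Section 2 contains the assumptions and an approximation lemma. Section 3 proves convergence, Section 4 gives the divergent examples, and Section 5 concludes.

## 2 Preliminaries

Let $f_i$ equal $\theta_i$ on $\mathcal X_i$ and $+\infty$ elsewhere. Put $\theta(x)=\theta_1(x_1)+\theta_2(x_2)$, $w=(x_1,x_2,\lambda)$ and
$$T(w)=\big(\partial f_1(x_1)-A_1^\top\lambda,\ \partial f_2(x_2)-A_2^\top\lambda,\ A_1x_1+A_2x_2-b\big).$$
The operator $T$ is maximal monotone. The set $\mathcal W^*=T^{-1}(0)$ of KKT points is the solution set of the variational inequality in [5]. We write $\theta^*$ for the optimal value.

Set $\rho_k=r_k+\alpha_k$ and $\chi_k=(\beta_k,\rho_k,G_{1,k},G_{2,k})$. Such quadruples carry the Euclidean norm of their entries, and their matrices are symmetric.

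**Assumption 2.1** The set $\mathcal W^*$ is nonempty, $\beta_k>0$, $G_{i,k}\succeq0$, and $\chi_k\to\chi=(\beta,\rho,G_1,G_2)$, where
$$\beta>0,\qquad0<\rho<2,\qquad G_i+A_i^\top A_i\succ0,\qquad\ker G_{i,k}=\ker G_i\quad(i=1,2).$$

All subproblems in (2) are then strongly convex. For $\kappa\ge0$ we consider the following condition.

**Condition $(F_\kappa)$** There are $\bar\chi_k=(\bar\beta_k,\bar\rho_k,\bar G_{1,k},\bar G_{2,k})$ such that
$$\sum_k\|\bar\chi_{k+1}-\bar\chi_k\|<\infty,\qquad\|\chi_k-\bar\chi_k\|\le\eta_k:=\sqrt{\kappa\log k/k}\quad\text{for large }k.$$

Until the end of Section 3, Assumption 2.1 and $(F_\kappa)$ hold with $\kappa\le1$. The positive constants $c,C$, and the implied constants in the lemmas, depend only on $A_1,A_2,\chi$. Indices are tacitly at least some $k_0$, which may also depend on $\kappa$ and the parameter sequences. In bounds of the form $O(k^s)$, the constant may depend on the whole run.

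Let $P_i$ be the orthogonal projector onto $\operatorname{ran}G_i$. We may replace $\bar G_{i,k}$ by $P_i\bar G_{i,k}P_i$. Then $G_{i,k}$ and $\bar G_{i,k}$ are uniformly positive definite on $\operatorname{ran}G_i$. With $n=n_1+n_2+2l$, define $L_k:\operatorname{ran}G_1\times\operatorname{ran}G_2\times\mathbb R^l\to\mathbb R^n$ and $D_k$ by
$$L_kd=\Big(\bar G_{1,k}^{1/2}d_1,\ \bar G_{2,k-1}^{1/2}d_2,\ \frac{d_3}{\sqrt{\bar\rho_k\bar\beta_k}},\ \frac{\bar\beta_kd_3}{\sqrt{\bar\rho_k\bar\beta_k}}\Big),\qquad D_k=\operatorname{diag}(I,I,\bar\rho_k^{-1}I).$$
Put $\delta_k=\|L_{k+1}-L_k\|+\|D_{k+1}-D_k\|$. For $k_0$ large,
$$c\|d\|\le\|L_kd\|\le C\|d\|,\qquad2D_k-I\succeq cI,\qquad\sum_{k\ge k_0}\delta_k\le1.\tag{3}$$

It is well known that the identities $\langle g^k,p^i\rangle+\langle g^i,p^k\rangle=0$ force a skew-linear relation on the span of the $p^k$. We need a quantitative version.

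**Lemma 2.1** *Let $(p^k,g^k)$ be finitely many pairs in $\mathbb R^n\times\mathbb R^n$, and put $\sigma_{ki}=\langle g^k,p^i\rangle+\langle g^i,p^k\rangle$. Suppose that $X=\sum_kp^k(p^k)^\top$ has no eigenvalue in $(\Theta,\Theta')$, where $0<\Theta<\Theta'$. Let $P$ be the spectral projector of $X$ for $[\Theta',\infty)$. Then there is a skew-symmetric operator $S$ on $\operatorname{ran}P$ such that, with $e^k=Pg^k-SPp^k$,*
$$\sum_k\|(I-P)p^k\|^2\le n\Theta,\qquad\Theta'\sum_k\|e^k\|^2\le\sum_{k,i}\sigma_{ki}^2+4n\Theta\sum_k\|g^k\|^2.$$

*Proof* The first sum equals $\operatorname{tr}((I-P)X)\le n\Theta$. Choose a skew-symmetric $S$ minimizing $\sum\|e^k\|^2$. The normal equations say that $E=\sum_ke^k(Pp^k)^\top$ is symmetric. By skew symmetry,
$$\bar\sigma_{ki}:=\langle g^k,Pp^i\rangle+\langle g^i,Pp^k\rangle=\langle e^k,p^i\rangle+\langle e^i,p^k\rangle.$$
Therefore
$$\sum_{k,i}\bar\sigma_{ki}^2=2\sum_k\langle e^k,Xe^k\rangle+2\operatorname{tr}(E^2)\ge2\Theta'\sum_k\|e^k\|^2.$$
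The first estimate gives $\sum(\bar\sigma_{ki}-\sigma_{ki})^2\le4n\Theta\sum\|g^k\|^2$, and the claim follows. □

## 3 Algorithm and global convergence

**Algorithm 1** (GPRSM with variable parameters) Choose $w^0$. For $k=0,1,\dots$, choose $\beta_k,r_k,\alpha_k,G_{1,k},G_{2,k}$, possibly using the previous iterates, and compute $w^{k+1}$ by (2).

The optimality conditions of (2) are
$$\begin{aligned}
&A_1^\top(\lambda^k-\beta_kv^k)+G_{1,k}(x_1^k-x_1^{k+1})\in\partial f_1(x_1^{k+1}),\\
&A_2^\top\lambda^{k+1}+G_{2,k}(x_2^k-x_2^{k+1})\in\partial f_2(x_2^{k+1}),\\
&\lambda^{k+1}-\lambda^k+\beta_kA_2(x_2^{k+1}-x_2^k)=-\rho_k\beta_kv^k.
\end{aligned}\tag{4}$$
For the analysis only, let $\hat x_1^k$ solve the first subproblem with $\bar\beta_k$ in place of $\beta_k$. Put $\hat v^k=A_1\hat x_1^k+A_2x_2^k-b$ and $\hat\lambda^k=\lambda^k-\bar\beta_k\hat v^k$. Given $w^*\in\mathcal W^*$, define
$$\begin{aligned}
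g^k&=\big(G_{1,k}(x_1^k-\hat x_1^k),\ G_{2,k-1}(x_2^{k-1}-x_2^k),\ \hat v^k,\ \bar\beta_k\hat v^k\big),\\
p^k&=\big(P_1(\hat x_1^k-x_1^*),\ P_2(x_2^k-x_2^*),\ \hat\lambda^k-\lambda^*,\ A_2(x_2^k-x_2^*)\big),\\
q^k&=\big(P_1(x_1^k-x_1^*),\ P_2(x_2^{k-1}-x_2^*),\ \lambda^k-\lambda^*,\ A_2(x_2^k-x_2^*)\big).
\end{aligned}$$
Define $d^k$ by $g^k=L_kd^k$, and set $U_k=\|d^k\|^2$ and $V_k=\|L_k^\top q^k\|^2$. Note that $g^k$ does not depend on $w^*$. We write $\Delta g^k=g^{k+1}-g^k$, and likewise for other sequences.

The optimality conditions give $(g_1^k,g_2^k+A_2^\top g_4^k,g_3^k)\in T(\hat x_1^k,x_2^k,\hat\lambda^k)$. Monotonicity of $T$ thus yields
$$\gamma_k:=\langle g^k,p^k\rangle\ge0,\qquad\langle g^k-g^i,p^k-p^i\rangle\ge0.\tag{5}$$

**Lemma 3.1** *We have*
$$\|q^k-p^k\|+\|\Delta q^k\|+\|v^k\|\le C\|g^k\|,\qquad\|q^k\|^2\le CV_k,\tag{6}$$
$$L_k^\top(q^k-p^k)=D_kd^k+O(\eta_k\|d^k\|),\qquad L_k^\top\Delta q^k=-d^k+O(\eta_k\|d^k\|).\tag{7}$$

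*Proof* Let $h=x_1^{k+1}-\hat x_1^k$. Monotonicity of $\partial f_1$ gives
$$\beta_k\|A_1h\|^2+\|h\|_{G_{1,k}}^2\le(\bar\beta_k-\beta_k)\langle\hat v^k,A_1h\rangle.$$
Hence $\|h\|+\|v^k-\hat v^k\|\le C\eta_k\|g^k\|$. Monotonicity of $\partial f_2$ gives
$$\langle\Delta\lambda^k,A_2\Delta x_2^k\rangle\ge\|\Delta x_2^k\|^2_{G_{2,k}}+\langle g_2^k,\Delta x_2^k\rangle\ge-C\|g_2^k\|^2.$$
Squaring the last line of (4), we obtain $\|\Delta\lambda^k\|+\|A_2\Delta x_2^k\|\le C\|g^k\|$. The first bound in (6) now follows from the definitions. Comparison with $w^*$ gives
$$\langle q_3^k,q_4^k\rangle\ge\langle G_{2,k-1}(x_2^k-x_2^{k-1}),x_2^k-x_2^*\rangle\ge-\tfrac14\|x_2^{k-1}-x_2^*\|^2_{G_{2,k-1}}.$$
Thus $\|q_3^k\|^2+\bar\beta_k^2\|q_4^k\|^2\le\|q_3^k+\bar\beta_kq_4^k\|^2+C\|q_2^k\|^2$, which proves the second bound.

The first two components of both identities in (7) follow from $(F_\kappa)$ and the bound on $h$. The third components follow from
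$$d_3^k=\sqrt{\bar\rho_k\bar\beta_k}\,\hat v^k,\qquad\lambda^k-\hat\lambda^k=\bar\beta_k\hat v^k,\qquad\Delta\lambda^k+\bar\beta_kA_2\Delta x_2^k=-\bar\rho_k\bar\beta_k\hat v^k+O(\eta_k\|g^k\|).\qquad\square$$

The next lemma gives perturbed forms of the contraction inequality of [5] and of the monotonicity of the step lengths [18].

**Lemma 3.2** *We have $\|g^k\|^2+\|p^k\|^2+\|q^{k+1}\|^2\le CV_k$, and*
$$V_{k+1}\le(1+C\delta_k)V_k-2\gamma_k-cU_k+C\eta_k\sqrt{U_kV_k},\tag{8}$$
$$U_{k+1}\le(1+C\delta_k+C\eta_k^2)U_k-c\|\Delta g^k\|^2.\tag{9}$$

*Proof* Put $z^k=L_k^\top q^k$. By (5) and (7),
$$0\le\gamma_k=\langle d^k,z^k\rangle-\|d^k\|_{D_k}^2+O(\eta_kU_k).$$
Hence $U_k\le CV_k$, and (6) gives the first assertion. Moreover,
$$z^{k+1}=z^k-d^k+O(\eta_k\|d^k\|+\delta_k\|z^k\|).$$
Squaring and using (3) proves (8).

Next put $\mu_k=\|d^k\|+\|\Delta d^k\|$. By (6) and (7) at $k$ and $k+1$,
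$$\|\Delta p^k\|\le C\mu_k,\qquad L_k^\top\Delta p^k=-d^k-D_k\Delta d^k+O((\eta_k+\delta_k)\mu_k).$$
Also $\Delta g^k=L_k\Delta d^k+O(\delta_k\mu_k)$. Thus $\langle\Delta g^k,\Delta p^k\rangle\ge0$ implies
$$U_{k+1}-U_k+\|\Delta d^k\|_{2D_k-I}^2\le C\eta_k\mu_k\|\Delta d^k\|+C\delta_k\mu_k^2.$$
Now (9) follows from (3), Young's inequality and $\|\Delta g^k\|^2\le C\|\Delta d^k\|^2+C\delta_kU_k$. □

By Young's inequality, (8) also gives
$$V_{k+1}+2\gamma_k+cU_k\le(1+C\delta_k+C\eta_k^2)V_k.\tag{10}$$

**Lemma 3.3** *Let $\kappa>0$ and $k'=k-\lceil\eta_k^{-2}\rceil$. For large $k$, uniformly in $w^*$, we have $k'\ge k/2$ and $U_k\le C\eta_k^2V_{k'}$.*

*Proof* Since $\eta_k^{-2}=o(k)$, we have $k'\ge k/2$ and $\sum_{i=k'}^{k-1}\eta_i^2\le4$. By (10), $\sum_{i=k'}^{k-1}U_i\le CV_{k'}$. By (9), $U_k\le CU_i$ for each of these $i$. □

Inequality (10) alone permits growth like $\exp(C\kappa\log^2k)$. The key estimate removes one logarithm.

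**Theorem 3.1** *There are $\kappa_0,C>0$, depending only on $A_1,A_2,\chi$, such that $V_k=O(k^{C\kappa})$ if $0<\kappa\le\kappa_0$.*

*Proof* Put $M_k=\max\{1,V_{k_0},\dots,V_k\}$ and $a=1/(32(n+1))$. We shall prove that, for all large $K$,
$$K\le N\le K^{1+a}\ \text{ and }\ M_N\le K^aM_K\quad\Longrightarrow\quad M_{N+1}\le K^{C\kappa}M_K.\tag{11}$$
This suffices. If $C\kappa\le a$, induction on $N$ removes the second hypothesis. Applying (11) along $K_{j+1}=\lfloor K_j^{1+a}\rfloor+1$ then gives
$$M_k\le M_{K_0}\prod_{K_j\le k}K_j^{C\kappa}\le M_{K_0}k^{C\kappa(1+1/a)}.$$

Assume the hypotheses of (11), and set
$$m=\lceil K^{1/2-2a}\rceil,\qquad\mathcal I=\{K-m,\dots,N\},\qquad\Gamma=\sqrt{2\kappa\log K}.$$
For large $K$ we have $\Gamma\ge1$, and $\eta_k\le\Gamma/\sqrt k$ on $\mathcal I$.

*Step 1: a skew-symmetric model.* Since $\sum_{\mathcal I}\eta_k^2\le C\log^2K$, Lemmas 3.2 and 3.3 and (10) give, on $\mathcal I$,
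$$\|p^k\|^2\le CM_N,\qquad\|g^k\|^2\le\frac{CM_N\log K}K,\qquad\sum_{\mathcal I}(\gamma_k+\|g^k\|^2)\le CM_N\log^2K.$$
By (7), $g^k=-L_kL_k^\top\Delta q^k+O(\eta_k\|g^k\|)$. Summation by parts and the Cauchy–Schwarz inequality yield
$$\Big\|\sum_{\mathcal I}g^k\Big\|\le C\sqrt{M_N}\log^2K.$$
By (5), $\sigma_{ki}\le\gamma_k+\gamma_i$, so $|\sigma_{ki}|\le2(\gamma_k+\gamma_i)-\sigma_{ki}$. Hence
$$\sum_{k,i\in\mathcal I}|\sigma_{ki}|\le4|\mathcal I|\sum_{\mathcal I}\gamma_k-2\Big\langle\sum_{\mathcal I}g^k,\sum_{\mathcal I}p^k\Big\rangle\le CM_NK^{1+a}\log^2K.$$
As $|\sigma_{ki}|\le CM_N\sqrt{\log K/K}$, we obtain $\sum\sigma_{ki}^2\le CM_N^2K^{1/2+a}\log^3K$.

One of the $n+1$ disjoint intervals
$$(M_NK^{1/2+8ja},\ M_NK^{1/2+8(j+1)a}),\qquad0\le j\le n,$$
contains no eigenvalue of $\sum_{\mathcal I}p^k(p^k)^\top$. Lemma 2.1, applied with this interval, provides $P,S,e^k$ with
$$\sum_{\mathcal I}\|(I-P)p^k\|^2\le nM_NK^{3/4},\qquad\sum_{\mathcal I}\|e^k\|^2\le CM_NK^{-7a}\log^3K.\tag{12}$$

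*Step 2: slow and fast frequencies.* For $K\le k\le N$, put
$$h^k=\frac{p^{k-m}-p^k}m,\qquad\tau_k=\sum_{i=k-m}^{k-1}\|\Delta g^i\|.$$
For $k-m\le i\le k$ we have $\|g^i-g^k\|\le\tau_k$, and (7) gives $-\langle g^i,\Delta q^i\rangle\ge c\|g^i\|^2$. By (6), $mh^k$ differs from $-\sum_{i=k-m}^{k-1}\Delta q^i$ by at most $C(\|g^k\|+\tau_k)$. Since $m$ is large, it follows that
$$\|h^k\|\le C(\|g^k\|+\tau_k),\qquad\langle g^k,h^k\rangle\ge c\|g^k\|^2-C\tau_k^2.\tag{13}$$

Let $\Lambda\ge1$ be a constant to be fixed in Step 3. Until then, $C$ does not depend on $\Lambda$. Put $\Omega_k=\Lambda\Gamma/\sqrt k$, so that $m\Omega_k\le1$ for large $K$. Let $\omega_k$ be the largest singular value of $S$ below $\Omega_k$, or $0$ if there is none.

Write $P=P'+P''$, where $P'$ and $P''$ are the spectral projectors of $S^\top S$ for $[0,\Omega_k^2)$ and $[\Omega_k^2,\infty)$. They commute with $S$, because $S$ is skew-symmetric. Therefore
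$$\|P'g^k\|\le\omega_k\|p^k\|+\|e^k\|,\qquad\Omega_k\|P''h^k\|\le\|SPh^k\|\le\frac{\tau_k+\|e^k\|+\|e^{k-m}\|}m.$$
Insert these bounds in
$$\langle g^k,h^k\rangle=\langle P'g^k,h^k\rangle+\langle g^k,P''h^k\rangle+\langle g^k,(I-P)h^k\rangle.$$
By (13), Young's inequality and $\tau_k^2\le m\sum_{i=k-m}^{k-1}\|\Delta g^i\|^2$, we get
$$U_k\le C\omega_k^2M_k+\frac{Ck}{\Lambda^2\Gamma^2m}\sum_{i=k-m}^{k-1}\|\Delta g^i\|^2+C\xi_k,\tag{14}$$
where $\xi_k=km^{-2}(\|e^k\|^2+\|e^{k-m}\|^2)+\|(I-P)h^k\|^2$. By (12) and $M_N\le K^aM_K$,
$$\sum_{k=K}^N\xi_k\le CM_N\big(K^{-2a}\log^3K+K^{4a-1/4}\big)\le CM_KK^{-a}\log^3K.\tag{15}$$

*Step 3: a weighted energy estimate.* Let $\mathcal T$ consist of $K$ and the numbers $(\Lambda\Gamma/\omega)^2$, where $\omega$ runs over the positive singular values of $S$. Define
$$\varpi_k=\min_{t\in\mathcal T}\max\{k/t,\,t/k\}^{1/2},\qquad W_k=k\varpi_k/\Gamma^2.$$
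Then $\varpi_k/\varpi_i\le\max\{k/i,i/k\}^{1/2}$, $\varpi_K=1$, and $\varpi_k\le K^{a/2}$ for $K\le k\le N$. A positive singular value $\omega$ lies below $\Omega_k$ exactly when $k<(\Lambda\Gamma/\omega)^2$. For every $t>0$,
$$\sum_{1\le k<t}(t/k)^{1/2}\le2t,\qquad\sum_{k\ge1}k^{-1}\min\{k/t,t/k\}^{1/2}\le5.$$
Consequently,
$$\sum_{k=K}^N\varpi_k\omega_k^2\le2n\Lambda^2\Gamma^2,\qquad\sum_{k=K}^N\frac1{k\varpi_k}\le5(n+1).\tag{16}$$

Put $u_k=U_k/M_k$, $y_k=\|\Delta g^k\|^2/M_{k+1}$ and $Z=\sum_{k=K}^N\varpi_ku_k$. With the constant from (9), let $\tilde u_k=u_k\prod_{i\ge k}(1+C\delta_i)$. The product is bounded by (3). Since $M_k$ is nondecreasing, (9) implies
$$cy_k\le\tilde u_k-\tilde u_{k+1}+C\Gamma^2u_k/k.$$
Multiply by $W_k$ and sum by parts, using $W_k-W_{k-1}\le C\varpi_k$. Lemma 3.3 gives $u_k\le C\Gamma^2/k$, so the boundary term $W_{K-m}\tilde u_{K-m}$ and the sum $\sum_{k=K-m}^{K-1}\varpi_ku_k$ are at most $C$. Thus
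$$\sum_{k=K-m}^{N-1}W_ky_k\le C(1+Z).\tag{17}$$
Now multiply (14) by $\varpi_k/M_k$ and sum over $K\le k\le N$. For $k-m\le i<k$ we have $W_k\le CW_i$ and $M_{i+1}\le M_k$. Hence (15)–(17) give, for large $K$,
$$Z\le C\Lambda^2\Gamma^2+C\Lambda^{-2}(1+Z)+1.$$
Fix $\Lambda$ with $C\Lambda^{-2}\le1/2$. Then $Z\le C\Gamma^2$.

*Step 4: growth.* By (8), $M_{k+1}\le(1+C\delta_k+C\eta_k\sqrt{u_k})M_k$. The Cauchy–Schwarz inequality and (16) yield
$$\log\frac{M_{N+1}}{M_K}\le C+C\Gamma\Big(\sum_{k=K}^N\frac1{k\varpi_k}\Big)^{1/2}Z^{1/2}\le C\Gamma^2.$$
This proves (11). □

We can now prove the main result.

**Theorem 3.2** *Let Assumption 2.1 hold and let $\{w^k\}$ be generated by Algorithm 1. There are $\kappa_0,C_*>0$ with $C_*\kappa_0\le1/4$, depending only on $A_1,A_2,\chi$, for which the following hold.*

1. *If $(F_\kappa)$ holds with $0<\kappa\le\kappa_0$, then $\|w^k\|=O(k^{C_*\kappa})$ and*
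$$\|w^{k+1}-w^k\|+\operatorname{dist}(0,T(w^k))+|\theta(x^k)-\theta^*|=O(k^{-1/2+C_*\kappa}).$$
*Every cluster point belongs to $\mathcal W^*$. If $\mathcal W^*$ is bounded, then $\operatorname{dist}(w^k,\mathcal W^*)\to0$. In particular, $w^k\to w^*$ if $\mathcal W^*=\{w^*\}$.*
2. *If $(F_\kappa)$ holds for every $\kappa>0$ and $f_1,f_2$ are semialgebraic, then $w^k$ converges to a point of $\mathcal W^*$.*
3. *If $(F_0)$ holds, then $w^k$ converges to a point of $\mathcal W^*$.*

Part 3 is the classical case of bounded variation, and it contains [5, Theorem 3.2]. In part 2 the set $\mathcal W^*$ may be unbounded.

*Proof* (1) We have $A_1(x_1^k-x_1^*)=v^{k-1}-q_4^{k-1}$, and $\|x_i\|\le C(\|P_ix_i\|+\|A_ix_i\|)$ for every $x_i$. Hence (6) and Lemma 3.2 give
$$\|w^k-w^*\|^2\le CV_{k-1},\qquad\|w^{k+1}-w^k\|^2\le CU_{k-1}.\tag{18}$$
By (4), $T(w^{k+1})$ contains
$$\zeta^{k+1}=\big(-G_{1,k}\Delta x_1^k-A_1^\top(\Delta\lambda^k+\beta_kv^k),\ g_2^{k+1},\ v^k+A_2\Delta x_2^k\big),$$
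and $\|\zeta^{k+1}\|^2\le CU_k$. The subgradient inequalities at $w^*$ and $w^k$ give
$$\langle\lambda^*,\zeta_3^k\rangle\le\theta(x^k)-\theta^*\le\langle\lambda^k,\zeta_3^k\rangle+\sum_{i=1}^2\langle\zeta_i^k,x_i^k-x_i^*\rangle.$$
The rates now follow from Theorem 3.1 and Lemma 3.3, after enlarging $C_*$ and reducing $\kappa_0$. Since $\zeta^k\to0$ and the graph of $T$ is closed, all cluster points lie in $\mathcal W^*$.

Suppose that $\|w^k\|\to\infty$ and $w^k/\|w^k\|\to h$ along a subsequence. Monotonicity gives $\langle\zeta,h\rangle\le0$ whenever $\zeta\in T(w)$. Hence $\langle\zeta,w-w^*-th\rangle\ge0$ for all $t\ge0$, and maximality gives $w^*+th\in\mathcal W^*$. So if $\mathcal W^*$ is bounded, then $\{w^k\}$ is bounded and $\operatorname{dist}(w^k,\mathcal W^*)\to0$.

(2) We use the following form of the Łojasiewicz inequality [19, Theorem 2.6.6 and Proposition 2.6.2]. If $F_1,F_2$ are continuous semialgebraic functions on a closed semialgebraic set, and $F_2$ vanishes wherever $F_1$ does, then
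$$|F_2(y)|^{N_1}\le B(1+\|y\|)^{N_2}|F_1(y)|$$
on that set, for some $B,N_1,N_2>0$.

Apply this on the graph of $T$, with $F_1(w,\zeta)=\|\zeta\|$ and $F_2(w,\zeta)=\operatorname{dist}(w,\mathcal W^*)$. Part 1 with a sufficiently small $\kappa$ gives $\operatorname{dist}(w^k,\mathcal W^*)=O(k^{-\vartheta})$ for some $\vartheta\in(0,1/4]$.

In Lemma 3.3, take for $w^*$ the projection of $w^{k'}$ onto $\mathcal W^*$. Then
$$\sqrt{U_k}\le C\eta_k\big(\operatorname{dist}(w^{k'},\mathcal W^*)+\|w^{k'}-w^{k'-1}\|\big),$$
and the bracket is $O(k^{-\vartheta})$. Therefore
$$\sum_k\eta_k\sqrt{U_k}<\infty.\tag{19}$$
For each fixed $w^*$, (8) gives
$$1+V_{k+1}\le(1+C\delta_k+C\eta_k\sqrt{U_k})(1+V_k).$$
So $V_k$ converges, and $\{w^k\}$ is bounded by (18). Now take for $w^*$ a cluster point. Since $w^k-w^{k-1}\to0$, a subsequence of $V_k$ tends to zero. Hence $V_k\to0$, and $w^k\to w^*$ by (18).

(3) Part 1 applies, and (8) holds with $\eta_k=0$. The argument following (19) completes the proof. □

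## 4 Divergent examples

Both examples define a convex function as the supremum of prescribed tangent planes, a standard interpolation device (see, e.g., [20]). The growth in the first comes from classical parametric resonance. The symbols introduced in the proofs of Section 3 are no longer in use.

For $0<\omega\le1/2$ and $z=(s,\mu)\in\mathbb R^2$, put
$$Q_\omega(s,t)=\frac{\omega^2s^2}2+\frac{(t-\omega s)^2}{2\omega^2},\qquad X_\omega(z)=(s,\ \omega s+\omega^2\mu),\qquad Y_\omega(z)=(\omega^2s-\omega\mu,\ \mu).$$
Then $\nabla Q_\omega(X_\omega(z))=Y_\omega(z)$ and $Q_\omega(X_\omega(z))=\omega^2\|z\|^2/2$. Direct calculation gives
$$\langle Y_\omega(z),X_\omega(z')\rangle=\omega^2\langle z,z'\rangle,\qquad|\langle Y_\omega(z),X_{\omega'}(z')\rangle|\le\|z\|\|z'\|.\tag{20}$$

**Theorem 4.1** *There are a convex function $\phi:\mathbb R^4\to\mathbb R$, a starting point, a constant $\kappa_1$ and positive penalties with $|\beta_k-1|\le\sqrt{\kappa_1\log k/k}$ for $k\ge3$, with the following properties. The problem*
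$$\min\{\phi(x_2)\mid x_2-(x_1,0)=0,\ x_1\in\mathbb R^2,\ x_2\in\mathbb R^4\}$$
*has $\mathcal W^*=\{0\}$. The scheme (2) with $r_k=\alpha_k=1/2$ and $G_{1,k}=G_{2,k}=0$, which is the classical ADMM, satisfies $\|w^k\|\to\infty$ and $\phi(x_2^k)\to\infty$.*

*Proof* Write $x_2=(s,t)$ and $\lambda=(\nu,\mu)$, with $s,t,\nu,\mu\in\mathbb R^2$. The first subproblem gives $v^k=(\nu^k/\beta_k,t^k)$. So the iterates are uniquely determined by
$$\nu^{k+1}=\beta_k(s^k-s^{k+1}),\qquad\mu^{k+1}=\mu^k-\beta_kt^{k+1},\qquad(\nu^{k+1},\mu^{k+1})\in\partial\phi(s^{k+1},t^{k+1}).\tag{21}$$
We call the two coordinate pairs $(s_i,\mu_i)$ *planes* and number them modulo 2. A *state* assigns to each plane a vector $z$ and a frequency $\omega$. Applying $X_\omega$ and $Y_\omega$ in each plane, we associate with a state vectors $X=(s,t)$ and $Y=(\nu,\mu)$. We also associate with it the number $\varphi=\sum\omega^2\|z\|^2/2$, summed over the planes.

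A sequence of states satisfies the two equations in (21) if, in each plane, $z^{k+1}=F(\omega,\beta_k)z^k$. Here $\omega$ is the frequency at time $k+1$, and
$$F(\omega,\beta)=\begin{pmatrix}1+\omega^2/\beta&-\omega/\beta\\\beta\omega&1+\beta\omega^2\end{pmatrix}^{-1}=e^{\omega J_\beta}+O(\omega^2),\qquad J_\beta=\begin{pmatrix}0&1/\beta\\-\beta&0\end{pmatrix}.$$
We first construct such a sequence and then construct $\phi$.

*Step 1: cycles.* Let $\omega_j=2^{-j}$, $\varepsilon_j=\Lambda\omega_j$ and $m_j=\lceil\pi/(2\omega_j)\rceil$. A *$j$-cycle* consists of $m_j$ steps with penalty $e^{\pm\varepsilon_j}$, followed by $m_j$ steps with the reciprocal penalty. Since $J_\beta^2=-I$, we have, uniformly for $|\log\beta|\le1$,
$$F(\omega_j,\beta)^{m_j}=J_\beta+O(\omega_j),\qquad F(\omega_{j-1},\beta)^{m_j}=-I+O(\omega_j).$$
Also $J_{1/\beta}J_\beta=-\operatorname{diag}(\beta^2,\beta^{-2})$, and $F(\omega,e^{\pm\varepsilon_j})$ differs from the rotation $e^{\omega J_1}$ by $O(\omega\varepsilon_j+\omega^2)$. So there is an absolute constant $C_0\ge1$ such that, for large $\Lambda$ and then large $j$:

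* (a) At frequency $\omega_j$, one choice of sign makes a $j$-cycle multiply $\|z\|_\infty$ by at least $e^{\varepsilon_j}$.
* (b) At frequency $\omega_{j-1}$, a $j$-cycle changes $\log\|z\|$ by at most $C_0\omega_j$.
* (c) For arbitrary, possibly changing, frequencies at most $\omega_{j-1}$, any part of a $j$-cycle changes $\log\|z\|$ by at most $C_0\varepsilon_j\le1$.

Put $C_1=3C_0+6$. Fix a large $\Lambda\ge16C_0C_1$, and then a large $j_0$. Let $H_{j_0}=0$ and $H_j=H_{j-1}+C_1j$. Write $z_j$ for the vector in plane $j$, and $y_j=\log\|z_j\|$.

*Step 2: stages.* We maintain the following property at the start of stage $j>j_0$. Planes $j-1$ and $j$ have frequencies $\omega_{j-1}$ and $\omega_j$, and
$$H_{j-1}\le y_{j-1}\le H_{j-1}+1,\qquad H_j-3C_1j\le y_j\le H_{j-1}.\tag{22}$$
For $j=j_0+1$, this holds if we start with unit vectors in both planes.

During stage $j$, plane $j$ keeps the frequency $\omega_j$. We apply $j$-cycles, with signs chosen by (a) for this plane, until a cycle ends with $y_j\ge H_j$. By (c), $y_j\le H_j+1$ throughout. The stage has at most $4C_1j/\varepsilon_j$ cycles, hence at most $j4^j$ steps.

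The values of $\|z_j\|$ in this stage therefore omit an open subinterval of $(e^{H_j-j},2e^{H_j-j})$ of length at least $e^{H_j-3j}$. Call it the *$j$th gap*. Give the other plane the frequency $\omega_{j-1}$ whenever $\|z_j\|$ is below the gap, and $\omega_{j+1}$ whenever it is above. This choice affects neither the penalties nor plane $j$.

Consider the first cycle in which $y_j$ exceeds $H_j-j$. By (b), the preceding cycles change $y_{j-1}$ by at most $4C_0C_1j/\Lambda\le j/2$. By (a) and (c), at most $2j/\varepsilon_j$ cycles remain, and the frequency $\omega_{j-1}$ occurs only in the first $\lceil4/\varepsilon_j\rceil$ of them. Applying (c) to the other plane, we get
$$|y_{j-1}-H_{j-1}|\le3C_0j\quad\text{throughout stage }j.\tag{23}$$
We also get $y_{j-1}\ge H_{j-1}-j/2-1-5C_0$ whenever this plane has frequency $\omega_{j-1}$. At such times $\|z_{j-1}\|$ lies above the $(j-1)$th gap, if $j-1>j_0$. Finally, (23) gives (22) for $j+1$.

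Every step $k$ of stage $j$ has $k\le2j4^j$. For $k\ge3$ this implies $\log k/k\ge4^{-j}/2$. Hence $|\beta_k-1|\le2\varepsilon_j\le\sqrt{8\Lambda^2\log k/k}$.

*Step 3: interpolation.* A state has *type $j$* if its frequencies are $\omega_j$ and $\omega_{j+1}$. Consider the states just constructed, together with all states that have the initial frequencies and $\|z\|\le1$ in both planes. Put $B_j=e^{H_j-6j}=e^{H_{j-1}+3C_0j}$. For $j>j_0$, Step 2 shows the following.

* In a state of type $j$, $\|z_j\|$ is above the $j$th gap.
* In a state of type $j-1$, $\|z_j\|$ is below the $j$th gap and $\|z_{j-1}\|\le B_j$.
* In a state of type at most $j-2$, both norms are at most $B_j$.

We claim that any two of these states satisfy
$$\varphi+\varphi'-\langle Y,X'\rangle\ge0.\tag{24}$$
We use (20). For equal types, the left side is $\sum\omega^2\|z-z'\|^2/2$. For types $j-1$ and $j$, in either order, it is at least
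$$\tfrac12\omega_j^2e^{2H_j-6j}+\min_{R\ge0}\big(\tfrac12\omega_{j+1}^2R^2-B_jR\big).$$
This is nonnegative because $\omega_j\omega_{j+1}\ge e^{-3j}$. For type $j$ and a type at most $j-2$, let $R\ge e^{H_j-j}$ be the norm of $(z_j,z_{j+1})$ in the state of type $j$. The left side is then at least $\frac12\omega_{j+1}^2R^2-\sqrt2B_jR\ge0$. This proves (24).

Define $\phi(x)=\sup\{\langle Y,x\rangle-\varphi\}$, the supremum being over all these states. Along the constructed sequence $\varphi/\|Y\|\to\infty$, because $\omega_{j+1}^2e^{H_j-j}\to\infty$. So $\phi$ is finite and convex. Since $\langle Y,X\rangle=2\varphi$, (24) gives $\phi(X)=\varphi$ and $Y\in\partial\phi(X)$ for every state. The constructed sequence therefore satisfies (21), and both $\|w^k\|$ and $\phi(x_2^k)$ tend to infinity.

The additional states make $\phi$ equal to a positive definite quadratic form near $0$. Hence $0$ is its only minimizer and $\partial\phi(0)=\{0\}$. Thus $\mathcal W^*=\{0\}$. □

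The second example shows that semialgebraicity cannot simply be omitted from part 2 of Theorem 3.2.

**Proposition 4.2** *There are a problem (1), a starting point and parameters satisfying Assumption 2.1 and $(F_\kappa)$ for every $\kappa>0$, such that $\|w^k\|\to\infty$.*

*Proof* Let $\epsilon_k=(\log(k+3))^{1/4}/\sqrt{k+3}$. Take $\mathcal X_1=\{0\}\subset\mathbb R$, $x_2=(s,t,u)\in\mathbb R^3$, the objective $\phi(s,t)$ and the constraint $x_1+t=0$, with multiplier $\mu$. Set
$$\beta_k=\rho_k=1,\qquad G_{1,k}=0,\qquad\|x_2\|_{G_{2,k}}^2=s^2+(u\mp\epsilon_ks)^2.$$
By (4), $\Delta u^k=\pm\epsilon_k\Delta s^k$, while $z^k=(s^k,\mu^k)$ follows (21) in a single plane, independently of the signs. It suffices to construct a convex $\phi$, minimized at $0$, with $\sum\epsilon_k|\Delta s^k|=\infty$. Write $X^k=(s^k,t^k)$ and $Y^k=(\nu^k,\mu^k)$, and fix $z^0\ne0$.

We use the following observation.

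$(*)$ If a convex $\phi$ equals $Q_\omega$ near $X_\omega(z)$, then $(X_\omega(z),Y_\omega(z))$ is the only point of the graph of $\partial\phi$ with $(s,\mu)=z$.

Indeed, any such point $(X,Y)$ has $\langle X-X_\omega(z),Y-Y_\omega(z)\rangle=0$. Local strict convexity gives $X=X_\omega(z)$, and differentiability gives $Y=Y_\omega(z)$.

Suppose that $K\ge0$ steps have been generated by a convex 1-Lipschitz function $\phi$ that equals some $Q_{\omega'}$ near $0$. By $(*)$, $z^{k+1}=0$ would force $z^k=0$. So $z^k\ne0$ and $X^k\ne0$ for $1\le k\le K$. The tangents $\ell_k(X)=\phi(X^k)+\langle Y^k,X-X^k\rangle$ thus satisfy $\ell_k(0)<0<\phi(X^k)$.

Choose $0<r<\min\{1,\|z^K\|\}$ such that, for these $k$, we have $r\|X^k\|\le\phi(X^k)$ and $\ell_k<0$ on the ball $\|X\|\le r$. For small $\omega$, define
$$\psi(X)=\max\Big\{\ell_1(X),\dots,\ell_K(X),\ \min_{X'}\big(Q_\omega(X')+r\|X-X'\|\big)\Big\}.$$
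The last entry lies between $0$ and $r\|X\|$, and it equals $Q_\omega$ wherever $\|\nabla Q_\omega\|\le r$. Hence $\psi$ is convex and 1-Lipschitz, it generates the same first $K$ steps and tangents, and it equals $Q_\omega$ near $X_\omega(z)$ whenever $\|z\|\le r/2$.

Continue the iteration with $\psi$. If $\|z^k\|>r/2$, apply monotonicity of $\partial\psi$ to $(X^k,Y^k)$ and the graph point belonging to $rz^k/(2\|z^k\|)$. This gives $\langle X^k,Y^k\rangle\ge\omega^2r^2/4$. Since
$$\|z^{k-1}\|^2\ge\|z^k\|^2+2\langle X^k,Y^k\rangle,$$
the sequence enters the ball $\|z\|\le r/2$ within $O(\omega^{-2})$ steps and stays there.

By $(*)$, the entering step and all later steps are multiplications by $F(\omega,1)$. This matrix is a rotation through $\omega+O(\omega^3)$, multiplied by $1-O(\omega^2)$. So the next $\lceil\omega^{-2}\rceil$ steps contribute at least $cr/\omega$ to $\sum|\Delta s^k|$, with an absolute $c>0$. They occur before time $B\omega^{-2}$, where $B$ is independent of $\omega$. As $\sqrt k\,\epsilon_k\to\infty$, they contribute at least $1$ to $\sum\epsilon_k|\Delta s^k|$ when $\omega$ is small.

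Repeat this construction indefinitely. The function $\max\{0,\sup_k\ell_k\}$ is convex and 1-Lipschitz, is minimized at $0$, and generates the whole sequence. Choosing the signs so that $\Delta u^k=\epsilon_k|\Delta s^k|$ gives $u^k\to\infty$. □

## 5 Conclusions

Under Assumption 2.1, $\sqrt{\log k/k}$ is the critical order of parameter fluctuation for the GPRSM in finite dimensions. A small multiple preserves convergence of the KKT residual and the objective values, and of the iterates when the KKT point is unique. A large multiple can cause divergence even for the classical ADMM. Fluctuations of smaller order preserve convergence of the iterates on all semialgebraic problems, including the deblurring model of [5]. We have not determined the critical constant, nor whether $\kappa_0$ can be chosen independently of the dimension.
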